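# A Short Proof of the Block Decomposition for the Two-Location Dynamic Transshipment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two locations face known positive demands over $T$ periods. Each can order from a common supplier, hold stock, or transship to the other. Costs are fixed plus linear and do not change over time, and there are no capacities or backorders. Herer and Tzur proved that some optimal plan splits into disjoint basic blocks, and used this theorem to solve the problem in $O(T^4)$ time. We prove their theorem by a direct construction: take the demand points served by one replenishment and fill in the gaps. The construction needs no extremal argument and no case analysis. We also replace their algorithm by a single recursion that takes $O(T^3)$ arithmetic operations. Both results allow fixed transshipment costs and a joint replenishment cost, normalized to be at least each individual replenishment cost.

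## 1. INTRODUCTION

Moving stock between two locations can pay even when demand is known in advance. One order can serve both locations, and units can wait at whichever location stores them more cheaply. Herer and Tzur [4] introduced the dynamic transshipment problem to study these savings.

Their main theorem [4, Theorem 2] states that some optimal plan is a collection of disjoint *basic blocks*. A basic block covers consecutive periods at each location and is supplied by one replenishment, apart from possible *holes*. To see why holes arise, suppose that a small store normally draws its stock from a larger one. During a short peak it places an order of its own, and afterwards it draws again on the same old lot at the larger store. The peak is a hole in the set of demands served by that lot.

The proof in [4] starts from the extreme flow theorem for concave cost networks. It selects an optimal plan with as many blocks as possible, supposes that one block is not basic, and splits that block. The split is found in three cases, two of which examine the last replenishment that is not a hole. Joint replenishment requires a further case. The algorithm then calls for thirteen properties of optimal flows, a family of auxiliary Wagner–Whitin problems, and a shortest path computation over $O(T^4)$ blocks.

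We obtain the blocks from one observation. The demand points form a ladder, and those served by one replenishment form a connected set. A connected set can get past a node that it omits only by using the opposite node. Whatever it skips is therefore surrounded, and must consist of holes. This argument makes no reference to costs, and it applies unchanged to joint replenishments.

For computation, blocks are not needed at all. It suffices to remember the unit cost of the stock at the cheaper location and the date of the next delivery to the other location. This lowers the running time to $O(T^3)$ for the model of [4], with its time-invariant costs and both of its extensions.

Section 2 describes related work, and Section 3 sets up the model. The decomposition is proved in Section 4 and the algorithm is given in Section 5; these two sections are independent of each other. Section 6 covers jointly replenished blocks and more general costs, and Section 7 concludes.

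## 2. LITERATURE REVIEW

Wagner and Whitin [8] showed that, at a single location, some optimal plan divides the horizon into intervals, each served by one order. Zangwill [9] placed such results in the setting of concave cost flows, where extreme flows from a single source are trees. For fixed plus linear costs, the tree property also follows by routing along shortest paths once the fixed costs have been paid. This is a standard observation in network design (see Magnanti and Wong [6]), and we include its proof as Lemma 1.

The closest work is Herer and Tzur [4]. The model, the notions of block, hole and basic block, and the decomposition theorem are theirs. They also observed that stock bound for the cheaper location may as well move there at once, which is the content of our Lemma 2. Our contributions are the proof in Section 4 and the recursion in Section 5. We know of no other proof of their theorem, and of no earlier bound below $O(T^4)$ for their problem.

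Planar structure has been used before to restrict tree flows, notably by Erickson, Monma, and Veinott [3] and by Ahmed, He, Li, and Nemhauser [1]. Our ladder observation is an elementary argument of the same kind. Charging each demand the unit cost of its supply path goes back to the facility location view of lot sizing (Krarup and Bilde [5]).

Our recursion is also related to dynamic programs for serial systems, which combine upstream orders with downstream delivery intervals. See Melo and Wolsey [7] and, for demand at several echelons, Zhang, Küçükyavuz, and Yaman [10] and Zhao and Zhang [11]. In those systems stock enters at one echelon and moves in one direction, whereas here both locations can order and transship. When the number of locations is part of the input, lot sizing with transfers is NP-hard even for one period (Cunha, Kramer, and Melo [2]).

## 3. NOTATION AND PRELIMINARIES

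There are two locations $i=1,2$ and $T$ periods. As in [4], the data are:

- $d_{it}>0$, the demand of location $i$ in period $t$;
- $h_i$, the cost of holding a unit at location $i$ for one period, with the locations numbered so that $h_1\le h_2$;
- $c_i$, the unit cost of replenishing location $i$;
- $A_{ij}$ and $\hat c_{ij}$, the fixed and unit costs of a transshipment from $i$ to $j$;
- $K_1$, $K_2$ and $K_{12}$, the fixed cost of a period in which the supplier replenishes only location 1, only location 2, or both.

All costs are nonnegative. (The "effective" costs $\hat c_{ij}+c_i-c_j$ used in [4] may still be negative.) Stock is zero at both ends of the horizon, and demand must be met on time. The basic model of [4] has $A_{12}=A_{21}=0$ and $K_{12}=K_1+K_2$.

We take $K_{12}\ge\max(K_1,K_2)$. If a joint order may bring nothing to one location, this is only a normalization: replace $K_i$ by $\min(K_i,K_{12})$. Without some such convention an optimum need not exist, because an arbitrarily small second order would earn the lower charge.

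**DEFINITION 1:** The *replenishment network* consists of a source $0$ and the nodes $(i,t)$. It has replenishment arcs $0\to(i,t)$, inventory arcs $(i,t)\to(i,t+1)$ for $t<T$, and transshipment arcs $(i,t)\to(j,t)$ for $j\ne i$. Their unit costs are $c_i$, $h_i$ and $\hat c_{ij}$, respectively. A *plan* is a nonnegative flow with net inflow $d_{it}$ at every node $(i,t)$. It *uses* the arcs on which it is positive. A *tree plan* is a plan whose used arcs form a spanning tree directed away from the source.

Each such tree carries exactly one plan, which sends every demand along its tree path. Call the unit cost of the tree path to a node the *price* of that node. The variable cost of a tree plan is then the sum over all nodes of price times demand.

**LEMMA 1:** Every plan can be replaced by a tree plan that uses no new arc and costs no more. In particular, some tree plan is optimal.

**PROOF:** Let $x$ be a plan. Every node can be reached from the source along used arcs, since otherwise the unreachable nodes would have positive demand and no inflow. Among the used arcs, take a shortest path tree for the unit costs $\ell$, and let $\pi$ denote its prices, with $\pi_0=0$. Summing over the used arcs gives

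$$\sum_{y\to z}\ell_{yz}\,x_{yz}\;\ge\;\sum_{y\to z}(\pi_z-\pi_y)\,x_{yz}\;=\;\sum_{i,t}\pi_{(i,t)}\,d_{it}.$$

So the plan on this tree has no greater variable cost than $x$. It uses no new arc, so its fixed cost is no greater either. The last assertion holds because there are finitely many trees. ∎

## 4. THE BLOCK DECOMPOSITION

We first restate the definitions of [4], for a given plan. For $1\le s_i\le e_i\le T+1$, write

$$(s_1,s_2)\Rightarrow(e_1,e_2)\;=\;\{(i,t): i\in\{1,2\},\ s_i\le t<e_i\}.$$

**DEFINITION 2:** A nonempty set of this form is a *block* if the replenishments at its nodes meet all of its demand and no other demand. It is a *single-location* or a *two-location* block according to the number of locations at which it has nodes.

**DEFINITION 3:** A *hole* of this block is a set $\{(i,t):u\le t<v\}$, with $s_i<u<v<e_i$, whose demand is met by a replenishment at $(i,u)$.

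**DEFINITION 4:** A single-location block at location $i$ is *basic* if a replenishment at $(i,s_i)$ meets all of its demand. A two-location block is *basic* if one replenishment, at $(1,s_1)$ or at $(2,s_2)$, meets all of its demand outside holes.

**THEOREM 1** (Herer and Tzur [4]): Some optimal plan can be partitioned into basic blocks. Indeed, every tree plan can be so partitioned.

**PROOF:** By Lemma 1 it suffices to prove the second statement. View the nodes $(i,t)$ as a ladder, in which $(i,t)$ is adjacent to $(i,t\pm1)$ and to its *opposite* node $(3-i,t)$. The *region* of a replenishment is the set of nodes that it supplies, that is, the subtree below its arc. No arc goes back in time, so:

> (∗) The regions partition the ladder into connected sets, and each region is replenished in its earliest period.

A *gap* of a region $C$ is a nonempty set $\{(i,t):u\le t<v\}$ that is disjoint from $C$ and has $(i,u-1)\in C$ and $(i,v)\in C$. Let $\overline C$ be the union of $C$ and its gaps.

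Since $C$ is connected, it has a node in every period from $u-1$ to $v$. Hence *$C$ contains every node opposite the gap*. All outside neighbors of the gap thus belong to $C$, so any region that meets the gap lies inside it. We say that such a region is *enclosed* by $C$.

The set $\overline C$ is therefore a union of regions. It covers consecutive periods at each location, so it is a block. By (∗), each region enclosed by $C$ is an interval at one location, replenished at its first node, and so is a hole of $\overline C$. The rest of $\overline C$ is $C$, which is replenished in the earliest period of $\overline C$. A region confined to one location has no gaps. Thus $\overline C$ is a basic block.

Now keep the blocks $\overline C$ for which $C$ is not enclosed. An enclosed region is enclosed by only one region, namely the one opposite it. That region has nodes at both locations, so it is not itself enclosed. Hence every region lies in exactly one of the blocks kept. ∎

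The block network of [4] uses the blocks in sequence. The construction provides this order as well.

**COROLLARY 1:** The blocks just constructed can be listed as a series $(1,1)\Rightarrow\cdots\Rightarrow(T+1,T+1)$, each starting where the preceding one ends.

**PROOF:** Label each single-location block by any of its periods, and each two-location block by the period of a transshipment within it. At every location where a block has nodes, its interval contains its label. These intervals are disjoint, so sorting by label puts the blocks in time order at both locations. Where a block has no nodes, we are free to place its empty interval at the current position. ∎

**EXAMPLE 1:** In the following array, each node is marked with the name of its region.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Location 1 | P | P | P | P | P | S | S |
| Location 2 | P | Q | Q | P | R | R | S |

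Only Q is enclosed. The regions P, R and S give the series $(1,1)\Rightarrow(6,5)\Rightarrow(6,7)\Rightarrow(8,8)$, and Q is a hole of the first block.

## 5. SOLVING THE DYNAMIC TRANSSHIPMENT PROBLEM

We first reduce the decisions of each period to seven possibilities, and then optimize over their sequences.

### 5.1. The Modes of a Period

**DEFINITION 5:** A tree plan is *regular* if it transships from location 2 to location 1 only in periods in which the supplier replenishes location 2.

**LEMMA 2:** Some regular tree plan is optimal.

**PROOF:** Choose an optimal tree plan that minimizes the sum of the periods with a transshipment from 2 to 1. Suppose that it sends $q>0$ units from $(2,t)$ to $(1,t)$, and that $(2,t)$ is not fed by the supplier. A tree has no cycle, so $(2,t)$ is fed by $(2,t-1)$, with at least $q$ units.

Transship these $q$ units in period $t-1$ instead, and hold them at location 1. The variable cost changes by $(h_1-h_2)q\le0$, the fixed cost does not rise, and the sum of periods falls. Lemma 1 restores a tree plan without adding arcs, which contradicts our choice. ∎

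In a regular tree plan, the arcs entering $(1,t)$ and $(2,t)$ form one of the seven *modes* in Table 1. There $p$ is the price of $(1,t-1)$ plus $h_1$. The entry $k$ is the fixed cost of the period, and $a$ is the price of $(1,t)$. The entry $b$ is the price of $(2,t)$ when location 2 takes a *delivery*, meaning that it is fed by the supplier or by location 1.

**Table 1.** The modes of period $t$.

| Mode | $(1,t)$ fed by | $(2,t)$ fed by | $k$ | $a$ | $b$ |
|---|---|---|---|---|---|
| 1 | inventory | inventory | $0$ | $p$ | – |
| 2 | supplier | inventory | $K_1$ | $c_1$ | – |
| 3 | inventory | supplier | $K_2$ | $p$ | $c_2$ |
| 4 | inventory | location 1 | $A_{12}$ | $p$ | $p+\hat c_{12}$ |
| 5 | supplier | supplier | $K_{12}$ | $c_1$ | $c_2$ |
| 6 | supplier | location 1 | $K_1+A_{12}$ | $c_1$ | $c_1+\hat c_{12}$ |
| 7 | location 2 | supplier | $K_2+A_{21}$ | $c_2+\hat c_{21}$ | $c_2$ |

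Conversely, every sequence of $T$ modes that begins with mode 5, 6 or 7 defines a regular tree plan. Indeed, it gives each node $(i,t)$ one entering arc. It creates no directed cycle, because a cycle would need both transshipment arcs of one period.

### 5.2. Computing an Optimal Plan

Suppose that location 2 takes a delivery at price $b$ in period $t$, and its next delivery in period $w$, where $w=T+1$ if there is none. Its demands in periods $t,\dots,w-1$ then contribute

$$G(t,w,b)=\sum_{\tau=t}^{w-1}\bigl(b+(\tau-t)h_2\bigr)\,d_{2\tau}$$

to the variable cost. We charge this whole amount in period $t$. Afterwards $b$ can be forgotten, since no entry of Table 1 depends on an earlier price at location 2.

The *state* at the start of period $t$ is $(t,p,v)$, where $p$ is as in Table 1 and $v\ge t$ is the period of the next delivery to location 2. Set $F(T+1,p,T+1)=0$, and for $t\le T$ define

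$$F(t,p,v)=\min_{\text{modes }1,2}\bigl\{k+a\,d_{1t}+F(t+1,\,a+h_1,\,v)\bigr\}\qquad (t<v\le T+1),\tag{1}$$

$$F(t,p,t)=\min_{\substack{\text{modes }3,\dots,7\\ t<w\le T+1}}\bigl\{k+a\,d_{1t}+G(t,w,b)+F(t+1,\,a+h_1,\,w)\bigr\}.\tag{2}$$

The initial state is $(1,\cdot\,,1)$. In it we allow only modes 5, 6 and 7, which do not involve $p$.

**THEOREM 2:** In the model of Section 3, the optimal cost is $F(1,\cdot\,,1)$. An optimal plan can be found with $O(T^3)$ arithmetic operations and comparisons.

**PROOF:** A sequence of choices in (1) and (2), starting from the initial state, gives a sequence of modes and hence a regular tree plan. Every regular tree plan arises in this way: follow its modes, and always let $w$ be the period of its next delivery to location 2. The terms $k$ add up to the fixed cost of the plan. The terms $a\,d_{1t}$ and $G(t,w,b)$ charge every demand its price exactly once, so they add up to the variable cost. By Lemma 2, the minimum is the optimal cost.

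Column $a$ of Table 1 shows that $p$ is always $c_1+mh_1$ or $c_2+\hat c_{21}+mh_1$ for some $1\le m\le T$. We index $p$ by its form and by $m$. There are then $O(T^3)$ states in (1), with two choices each, and $O(T^2)$ states in (2), with $O(T)$ choices each. Each choice takes constant time once the partial sums of $d_{2\tau}$ and $\tau d_{2\tau}$ are known. Following the minimizing choices recovers the tree, and with it the plan. ∎

**EXAMPLE 2:** Herer and Tzur exhibit a hole with the following data [4, Example 2]. The demands are $(100,2,2)$ at location 1 and $(2,100,1)$ at location 2. The costs are $K_1=K_2=100$, $K_{12}=200$, $h_1=1$, $h_2=4.5$ and $\hat c_{12}=\hat c_{21}=2$, with all others zero. Their optimal plan is the mode sequence 6, 3, 4, which (2) evaluates as $104+102+8=214$. The hole is simply the use of mode 3 in period 2.

## 6. EXTENSIONS

### 6.1. Jointly Replenished Blocks

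Fixed transshipment costs and the joint cost $K_{12}$ have been present throughout. However, the construction in Section 4 may put the two parts of a joint order into different blocks. To keep them together, Herer and Tzur [4, Section 6.2] admit one more kind of basic block. It is a two-location block with $s_1=s_2$, in which replenishments at $(1,s_1)$ and $(2,s_2)$ together meet all demand outside holes.

**COROLLARY 2:** With this definition, every tree plan is a series of disjoint basic blocks in which each joint replenishment opens one block.

**PROOF:** Whenever both locations are replenished in a period $t$, merge the two regions. The union is connected, since $(1,t)$ and $(2,t)$ are adjacent. So (∗) still holds, and the proof of Theorem 1 applies. A merged region has nodes at both locations and is therefore not enclosed. Its block has $s_1=s_2=t$, and we use $t$ as its label in the proof of Corollary 1. ∎

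### 6.2. More General Costs

The construction in Section 4 never refers to costs. Theorem 1 therefore holds whenever some tree plan is optimal. One such case is that of nonnegative fixed and unit arc costs that vary by period, to which the proof of Lemma 1 applies as written. Another is that of a nondecreasing concave cost on each arc. There one can use the classical fact that a feasible uncapacitated single-source problem with such costs has an optimal flow supported on a tree directed away from the source [9].

We do not claim Theorem 2 in these settings. Both Lemma 2 and the count of the values of $p$ rely on the cost structure of Section 3.

## 7. DISCUSSION AND CONCLUSIONS

The decomposition theorem of Herer and Tzur rests on two facts. Some optimal plan is a tree, and a connected subset of a ladder surrounds whatever it skips. The basic blocks are the regions with their gaps filled, and the holes are the regions that fill those gaps.

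Holes complicate the calculation of a block's cost, but they need no special treatment when the plan is built one period at a time. For two locations with time-invariant fixed plus linear costs, this gives an $O(T^3)$ algorithm that handles fixed transshipment costs and joint replenishment together. We do not know whether the cubic bound is best possible.

## REFERENCES

[1] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, arXiv:1602.08515, 2016.

[2] J.O. Cunha, H.H. Kramer, and R.A. Melo, On the computational complexity of uncapacitated multi-plant lot-sizing problems, arXiv:2003.04438, 2020.

[3] R.E. Erickson, C.L. Monma, and A.F. Veinott, Jr., Send-and-split method for minimum-concave-cost network flows, Math Oper Res 12 (1987), 634–664.

[4] Y.T. Herer and M. Tzur, The dynamic transshipment problem, Naval Res Logist 48 (2001), 386–408.

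[5] J. Krarup and O. Bilde, "Plant location, set covering and economic lot size: An O(mn)-algorithm for structured problems," Optimierung bei graphentheoretischen und ganzzahligen Problemen, Birkhäuser, Basel, 1977, pp. 155–180.

[6] T.L. Magnanti and R.T. Wong, Network design and transportation planning: Models and algorithms, Transportation Sci 18 (1984), 1–55.

[7] R.A. Melo and L.A. Wolsey, Uncapacitated two-level lot-sizing, Oper Res Lett 38 (2010), 241–245.

[8] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model, Management Sci 5 (1958), 89–96.

[9] W.I. Zangwill, Minimum concave cost flows in certain networks, Management Sci 14 (1968), 429–450.

[10] M. Zhang, S. Küçükyavuz, and H. Yaman, A polyhedral study of multiechelon lot sizing with intermediate demands, Oper Res 60 (2012), 918–935.

[11] M. Zhao and M. Zhang, Multiechelon lot sizing: New complexities and inequalities, Oper Res 68 (2020), 534–551.
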